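\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FL}{\mathcal{F}_{\mathrm{Lip}}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sp}{\operatorname{Sp}}
\newtheorem*{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{Blind Kriging on graphs with the risk of an independent sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Kriging of a Gaussian process indexed by a graph when one sample serves both to estimate the spectral density and to predict. On every graph, we show that any risk function attained with an independent training sample is attained without it, up to a factor that does not depend on the graph, and conversely. This removes the factor $\sqrt{\sharp O_p}$ from the blind bound of Espinasse and Loubes, and turns their rate $N^{-1/2}$ on $\Z^2$ into $N^{-1}$. We also prove that the minimax rate over their whole class of densities on $\Z^d$ is $N^{-d/2}\log N$.
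\end{abstract}

\maketitle

\section*{Introduction}

Measurements attached to the vertices of a network are often modeled by a Gaussian process whose covariance is a function $f$ of the adjacency operator \cite{EGL14,MSLR,PV}. Missing values are then predicted by Kriging \cite{Ste}, once the spectral density $f$ has been estimated. There is usually a single realization, so the estimated weights depend on the observations they multiply. This is called the blind problem.

Espinasse and Loubes \cite{EL}, extending the time series method of \cite{EGL11}, start from an arbitrary estimator of $f$ with error $r_N$. If it is computed on an independent sample, they obtain a risk of order $r_N+m_N$, where $1/m_N$ is the distance from the missing sites to the outside of the observed region. In the blind case they predict from a smaller window $O_p$, and their main theorem gives a risk of order
\begin{equation}\label{eq:old}
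\sqrt{\sharp O_p}\;r_N+m_p .
\end{equation}
On $\Z^2$, with $r_N$ of order $1/N$, the rate thus falls from $N^{-1}$ to $N^{-1/2}$. They leave open whether this loss is necessary, and ask for a lower bound.

For particular procedures the dependence is known to be harmless. The closest results are those of Ing and Wei \cite{IW03,IW05}, who prove that least squares autoregressions on $\Z$ have asymptotically the same error on the same realization as on an independent one. For lattice fields, the nonasymptotic bounds of Verzelen \cite{Ver} and of Siviero, Chautru and Cl\'emen\c{c}on \cite{SCC} concern losses in which the estimated weights act on an independent copy. We know of no earlier comparison that covers arbitrary estimators or arbitrary graphs.\vskip .1in

We prove such a comparison, in both directions and at every $f$ simultaneously. It needs no symmetry or growth condition on the graph. As a consequence, \eqref{eq:old} becomes $r_N+m_N$, and the constant in front of $r_N$ is asymptotically that of the independent case. The plug-in predictor cannot achieve this for every estimator, so we use Bayesian Kriging \cite{HS} with a prior that is least favorable in the sense of Wald \cite{Wald}. The main point is the following. Given two independent draws from the posterior, the law of the sample is even and, after a localization of the prior, comparable to a strongly log-concave law. By the Brascamp--Lieb inequality \cite{BL}, the sample cannot align with the error made on the weights.\vskip .1in

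Section~\ref{s:not} sets up the problem. Section~\ref{s:ind} compares the blind and independent risks. Section~\ref{s:blind} contains the improvement of \eqref{eq:old} and the minimax rate on $\Z^d$. All lemmas are proved in the Appendix.

\section{Notations and definitions}\label{s:not}

\subsection{Gaussian processes on a graph}
Let $G$ be a countable graph with degrees at most $d_{\max}$ and graph distance $d_G$. Let $A$ be its adjacency operator divided by $d_{\max}$. It is self-adjoint on $l^2(G)$ and $\Sp(A)\subset[-1,1]$. For a bounded Borel function $f$, put $\K(f)=f(A)$, and denote its blocks by $\K_{UV}(f)$ and $\K_U(f)=\K_{UU}(f)$. We write $\|f\|_\infty$ for the supremum of $|f|$ on $\Sp(A)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

Fix $0<m<M$. Under $\mathbb P_f$, the process $(X_i)_{i\in G}$ is centered Gaussian with covariance $\K(f)$. The assumptions of \cite{EL} are the following.

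\begin{hyp}[A1]
$m\le f\le M$ on $\Sp(A)$.
\end{hyp}
\begin{hyp}[A2]
Estimators of $f$ take their values in $[m,M]$.
\end{hyp}
\begin{hyp}[A3]
$f(t)=\sum_k f_kt^k$ is analytic on the closed unit disk, and $\sum_k k|f_k|\le M$.
\end{hyp}

We work with a general compact set $\F$ of continuous functions from $[-1,1]$ to $[m,M]$. The main example is the set $\FL$ of all such functions that are $M$-Lipschitz. If $f$ satisfies (A1) and (A3), then $\min(M,\max(m,f))$ lies in $\FL$ and defines the same process, so we regard $f$ as an element of $\FL$.

For $0<\delta\le1/4$, a \emph{$\delta$-cell} is a Borel subset of $\F$ whose diameter for $\|\cdot\|_\infty$ is at most $\delta m^2/M$. Let $E_1,\dots,E_J$ be a smallest Borel partition of $\F$ into sets of diameter at most $m^2/(4M)$ for the uniform norm on $[-1,1]$. These are $1/4$-cells, and $J$ does not depend on the graph.

\subsection{The two prediction problems}
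Let $B\subsetneq G_N$ be nonempty finite sets of vertices. We observe $X$ on $O_N=G_N\setminus B$, and set $m_N=1/d_G(B,G\setminus G_N)$. The target is $Z=a^TX_B$, for a given unit vector $a\in\R^B$. Put
$$\Sigma_f=\K_{O_N}(f),\qquad \gamma_f=\K_{O_NB}(f)a,\qquad w_f=\Sigma_f^{-1}\gamma_f,\qquad |u|_f^2=u^T\Sigma_fu,$$
and let $p_f$ be the density of $X_{O_N}$. When $f$ is known, the best predictors from $O_N$ and from $G\setminus B$ are
$$\bar Z=w_f^TX_{O_N},\qquad \tilde Z=\E_f[Z\mid X_{G\setminus B}].$$
Since $|w_f|_f^2\le \E_fZ^2\le M$ and $w_g-w_f=\Sigma_g^{-1}\big(\gamma_g-\gamma_f-(\Sigma_g-\Sigma_f)w_f\big)$, all Borel $f,g$ with values in $[m,M]$ satisfy
\begin{equation}\label{eq:w}
|w_f|^2\le \frac Mm,\qquad |w_f-w_g|\le\kappa\|f-g\|_\infty,\qquad \kappa:=\frac{m+M}{m^2}.
\end{equation}

An \emph{estimator} assigns to each $y\in\R^{O_N}$ a function $\hat f(y):[-1,1]\to[m,M]$, in a jointly Borel way. So (A2) is part of the definition. A \emph{blind predictor} is a Borel function $T:\R^{O_N}\to\R$, which may depend on $a$. With $Y$ an independent copy of $X_{O_N}$, the squared risks in the two problems are
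$$\In(f,\hat f)=\E_f\big[(w_{\hat f(Y)}^TX_{O_N}-\bar Z)^2\big]=\E_f|w_{\hat f(Y)}-w_f|_f^2,$$
$$\Bl(f,T)=\E_f\big[(T(X_{O_N})-\bar Z)^2\big].$$
The blind risk studied in \cite{EL} is
$$\mathcal R_N(f,T)=\sup_{|a|=1}\E_f\big[(\tilde Z-\bar Z)^2\big]^{1/2}+\sup_{|a|=1}\Bl(f,T)^{1/2}.$$

A \emph{prior} is a probability measure on $\F$. For a finite measure $\rho\neq0$ on $\F$, let $p_\rho=\int p_f\,\rho(df)$, and let $\rho_x(df)=p_f(x)\rho(df)/p_\rho(x)$ be the posterior. Our procedures are
$$T_\rho(x)=\int w_f^Tx\,\rho_x(df),\qquad \hat f_\rho(x)=\int f\,\rho_x(df).$$
They attain, respectively, the Bayes risks
$$\Bl(\rho)=\inf_T\int\Bl(f,T)\,\rho(df),\qquad \In(\rho)=\inf_{\hat f}\int\In(f,\hat f)\,\rho(df).$$
This is clear for $T_\rho$. For $\hat f_\rho$, note that $\Sigma_f$ and $\gamma_f$ are linear in $f$. Hence the minimum of $\int|w-w_f|_f^2\,\rho_x(df)$ over \emph{all} vectors $w$ is attained at $w_{\hat f_\rho(x)}$.

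\section{Comparison with independent observations}\label{s:ind}

The next theorem says that the two problems have essentially the same risk functions.

\begin{thm}\label{th:comp}
Let $K=26J(M/m)^2$ and $\varepsilon>0$. There is $\eta>0$, depending only on $(\varepsilon,\F,m,M)$, such that the following holds for all $G$, $B$, $G_N$ and $a$. Let $\hat f$ be any estimator and $T$ any blind predictor.
\begin{enumerate}
\item[(i)] There are priors $\rho,\rho'$ such that, for all $f\in\F$,
$$\Bl(f,T_\rho)\le K\,\In(f,\hat f),\qquad \In(f,\hat f_{\rho'})\le K\,\Bl(f,T).$$
\item[(ii)] Let $\check f$ be any estimator and $q(f)=\mathbb P_f(\|\check f-f\|_\infty>\eta)$. There are priors $\rho,\rho'$ such that, for all $f\in\F$,
\begin{align*}
\Bl(f,T_\rho)&\le(1+\varepsilon)\,\In(f,\hat f)+KM\,q(f),\\
\In(f,\hat f_{\rho'})&\le(1+\varepsilon)\,\Bl(f,T)+KM\,q(f).
\end{align*}
\end{enumerate}
\end{thm}

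The priors do not depend on $f$. Hence oracle inequalities and adaptive rates proved on $\F$ with an independent sample carry over to the blind problem. On every subset of $\F$, the two minimax squared risks are within a factor $K$. By (ii), their ratio tends to $1$ as $N\to\infty$ whenever, for each $\eta>0$, the supremum of $q$ over that subset can be made negligible with respect to them.

The prior is obtained by maximizing a concave functional, which involves the risk function of the given procedure. We make no claim about the cost of computing it.

\begin{proof}
A form of Wald's argument \cite{Wald} reduces the theorem to a statement on Bayes risks.

\begin{lem}\label{l:wald}
Let $H:\F\to[0,\infty]$ be lower semicontinuous. If $\Bl(\rho)\le\int H\,d\rho$ for every prior, then some prior $\rho$ satisfies $\Bl(f,T_\rho)\le H(f)$ for all $f\in\F$. The same holds for $\In$ and $\hat f_\rho$.
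\end{lem}

The key lemma describes the sample given two posterior draws $f$ and $g$. Its bounds do not depend on $\sharp O_N$.

\begin{lem}\label{l:key}
Let $E,E'$ be $\delta$-cells, equal or disjoint. Let $\rho$ be a finite measure carried by $E\cup E'$, with $\rho(E)\rho(E')>0$. For $f\in E$ and $g\in E'$, let $\nu$ be the probability with density proportional to $p_fp_g/p_\rho$. Then, for every vector $u$ and every integer $k\ge1$,
\begin{equation}\label{eq:two}
\int(u^Tx)^{2k}d\nu\le2\Big(\frac43kM|u|^2\Big)^k,\qquad \int(u^Tx)^2d\nu\ge\frac{m^2}{13M}|u|^2 .
\end{equation}
If $E=E'$, then moreover
\begin{equation}\label{eq:one}
\frac{1-2\delta}{(1+\delta)^2}|u|_f^2\le\int(u^Tx)^2d\nu\le\frac1{1-\delta}|u|_f^2 .
\end{equation}
\end{lem}

Summing over pairs of cells gives the comparison of Bayes risks.

\begin{lem}\label{l:bayes}
For a suitable $\eta=\eta(\varepsilon,\F,m,M)>0$, every prior satisfies
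$$\Bl(\rho)\le K\,\In(\rho),\qquad \Bl(\rho)\le(1+\varepsilon)\,\In(\rho)+KM\int q\,d\rho,$$
as well as the two inequalities obtained by exchanging $\Bl$ and $\In$.
\end{lem}

By Fatou's lemma, $\In(\cdot,\hat f)$, $\Bl(\cdot,T)$ and $q$ are lower semicontinuous. Also $\In(\rho)\le\int\In(\cdot,\hat f)\,d\rho$ and $\Bl(\rho)\le\int\Bl(\cdot,T)\,d\rho$. So Lemma~\ref{l:bayes} allows us to apply Lemma~\ref{l:wald} with $H$ equal to any of the four right-hand sides in the theorem.
\end{proof}

\section{Rates in the blind case}\label{s:blind}

We now return to the setting of \cite[Theorem 2]{EL}. We are given an estimator $\hat f_N$ and a number $r_N>0$, and the true density satisfies
\begin{equation}\label{eq:rN}
\E_f\big[\|\hat f_N-f\|_\infty^4\big]^{1/4}\le r_N .
\end{equation}

\begin{thm}\label{th:blind}
On any graph, there is a blind predictor $T_N$, built from the rule $\hat f_N$ and from $r_N,m,M$, such that
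$$\mathcal R_N(f,T_N)\le \frac{15M}{m}\cdot\frac{\sqrt M(m+M)}{m^2}\,r_N+\frac{\pi M^{5/2}}{2m^2}\,m_N$$
for every $f\in\FL$ satisfying \eqref{eq:rN}. In particular, this holds under (A1), (A2), (A3) and \eqref{eq:rN}. If $r_N\to0$, the predictors can be chosen so that $15M/m$ is replaced by $1+o(1)$, where $o(1)$ depends only on $(r_N,m,M)$.
\end{thm}

The size of the observed set has disappeared, and there is no window to choose. The constant $\sqrt M(m+M)/m^2$ is the one obtained in \cite[Theorem 1]{EL} with an independent sample. Condition \eqref{eq:rN} is only needed at the true density.

The plug-in predictor has no such guarantee. Take $G=\Z$, $B=\{0\}$, $a=1$, $G_N=[-N,N]$, $[m,M]=[1/2,2]$ and $f=1$, so that $\bar Z=0$. For $r\le1/10$, let
$$S(\omega)=\sum_{i\in O_N}X_i\cos(i\omega),\qquad \hat f(\cos\omega)=1+r\operatorname{sign}S(\omega).$$
Then $\|\hat f-f\|_\infty\le r$, $|\gamma_{\hat f}|\le r$, $\|\Sigma_{\hat f}^{-1}-I\|\le1/9$ and $\gamma_{\hat f}^TX_{O_N}=\frac r\pi\int_0^\pi|S|$. The variance of $S(\omega)$ is at most $2N$, and its average over $\omega$ is $N$. Therefore
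$$\E_f\big[w_{\hat f}^TX_{O_N}\big]\ge r\sqrt{2N}\Big(\frac1{\sqrt{2\pi}}-\frac19\Big)\ge\frac r4\sqrt{\sharp O_N}.$$
So the factor in \eqref{eq:old} is sharp for the plug-in predictor, and removing it requires a different one.

\begin{proof}[Proof of Theorem~\ref{th:blind}]
Take $\F=\FL$. The two terms of $\mathcal R_N$ are handled by the next two lemmas.

\begin{lem}\label{l:four}
Let $e(f)=\E_f\|\hat f_N-f\|_\infty^4$. Every prior on $\FL$ satisfies
$$\Bl(\rho)\le200\frac{M^3}{m^2}\kappa^2\Big(\int e\,d\rho\Big)^{1/2}.$$
\end{lem}

\begin{lem}\label{l:bias}
Let $f\in\FL$, $z_f=\K_B(1/f)^{-1}a$ and $v_f=\K_{GB}(1/f)z_f$. Extend $a$ by zero outside $B$. Then $|z_f|\le M$, $\tilde Z=(a-v_f)^TX$, and
$$\E_f\big[(\tilde Z-\bar Z)^2\big]^{1/2}\le\sqrt M\,\big|(v_f)_{G\setminus G_N}\big|\le\frac{\pi M^{5/2}}{2m^2}\,m_N.$$
\end{lem}

The function $e$ is lower semicontinuous, and $2\sqrt t\le r_N^2+t/r_N^2$. So Lemma~\ref{l:wald} applies with $H=100M^3m^{-2}\kappa^2(r_N^2+e/r_N^2)$. Under \eqref{eq:rN}, we have $H(f)^{1/2}\le15(M/m)\sqrt M\kappa r_N$. Together with Lemma~\ref{l:bias}, this is the first claim.

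Next apply Theorem~\ref{th:comp}(ii) with $\hat f=\check f=\hat f_N$. By \eqref{eq:w}, \eqref{eq:rN} and Markov's inequality,
$$\Bl(f,T_\rho)\le(1+\varepsilon)M\kappa^2r_N^2+KM\eta^{-4}r_N^4 .$$
Letting $\varepsilon$ tend to $0$ slowly enough gives the second claim.
\end{proof}

Consider the example of \cite{EL}, where $G=\Z^2$, $G_N=[-N,N]^2$ and $r_N=O(1/N)$. Theorem~\ref{th:blind} gives $\mathcal R_N=O(1/N)$ instead of $O(1/\sqrt N)$. We can also dispense with the preliminary estimator and find the exact rate over the whole class. This provides the lower bound asked for in \cite{EL}.

\begin{thm}\label{th:lattice}
Let $G=\Z^d$, $d_{\max}=2d$ and $G_N=[-N,N]^d$. Fix $B$, and let $\mathcal A$ be the set of densities satisfying (A1) and (A3). There are $c,C>0$, depending only on $(d,B,m,M)$, such that for $N$ large enough
$$c\,\frac{\log N}{N^{d/2}}\le\inf_T\sup_{f\in\mathcal A}\mathcal R_N(f,T)\le C\,\frac{\log N}{N^{d/2}},$$
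where the infimum runs over all blind predictors.
\end{thm}

The logarithm comes from the size of $\mathcal A$, and is present with an independent sample too. In particular, on $\Z^2$, no estimator has $r_N=O(1/N)$ uniformly over $\mathcal A$.

\begin{proof}
We first solve the independent problem.

\begin{lem}\label{l:up}
For large $N$, there is an estimator $\hat f$ such that, for all $f\in\mathcal A$ and all $a$,
$$\E_f\big[(\tilde Z-\bar Z)^2\big]\le CN^{-d},\qquad \In(f,\hat f)\le CN^{-d}\log^2N .$$
\end{lem}

\begin{lem}\label{l:low}
Let $Z=X_b$ with $b\in B$. For large $N$, every estimator $\hat f$ satisfies
$$\sup_{f\in\mathcal A}\Big(\E_f\big[(\tilde Z-\bar Z)^2\big]+\In(f,\hat f)\Big)\ge cN^{-d}\log^2N .$$
\end{lem}

Here $\Sp(A)=[-1,1]$, so $\mathcal A\subset\FL$. The first inequality of Theorem~\ref{th:comp}(i) transfers Lemma~\ref{l:up} to the blind problem, and the second transfers Lemma~\ref{l:low}.
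\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:wald}]
Assume that $H$ is somewhere finite, since otherwise there is nothing to prove. The set of priors is weakly compact. For fixed $x$, both $T_\rho(x)$ and $\int(T_\rho(x)-w_f^Tx)^2p_f(x)\rho(df)$ are weakly continuous in $\rho$. The latter is bounded by a fixed multiple of $(1+|x|^2)e^{-|x|^2/(2M)}$. So $\Bl(\rho)$ is continuous, and $\Phi(\rho)=\Bl(\rho)-\int H\,d\rho$ is upper semicontinuous. Let $\rho$ maximize $\Phi$. Then $-\infty<\Phi(\rho)\le0$.

Fix $f$ with $H(f)<\infty$, and let $\rho^t$ be the mixture of $\rho$ and the Dirac mass at $f$, with weights $1-t$ and $t$. The integrated risk of $T_{\rho^t}$ under $\rho$ is at least $\Bl(\rho)$. Hence
$$\Phi(\rho)\ge\Phi(\rho^t)\ge(1-t)\Phi(\rho)+t\big(\Bl(f,T_{\rho^t})-H(f)\big).$$
This gives $\Bl(f,T_{\rho^t})\le H(f)$ for $0<t<1$. As $t\to0$, $T_{\rho^t}\to T_\rho$ pointwise, and Fatou's lemma concludes. The proof for $\In$ is the same, with $w_{\hat f_\rho(x)}=(\int\Sigma_f\,d\rho_x)^{-1}\int\gamma_f\,d\rho_x$ in place of $T_\rho(x)$.
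\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:key}]
For a symmetric matrix $S$, let $\Lc(S)$ be the set of positive even functions $F$ such that $\log F(x)+\frac12x^TSx$ is concave. This set is stable under pointwise minimum. Moreover $\Lc(S)\Lc(S')\subset\Lc(S+S')$, and $\Lc(S)\subset\Lc(S')$ if $S'\preceq S$.

Theorem 5.1 of \cite{BL} states that reweighting a Gaussian law by a log-concave function does not increase the centered absolute moments of order at least $1$ of a linear form. An even density is centered. So for $S\succ0$ and $F\in\Lc(S)$, using $(2k-1)!!\le k^k$,
\begin{equation}\label{eq:BL}
\int(u^Tx)^{2k}F\,dx\le\big(k\,u^TS^{-1}u\big)^k\int F\,dx .
\end{equation}

\emph{Upper bounds.} Put $\Omega_h=\Sigma_h^{-1}$ and $p_E=\int_Ep_h\,\rho(dh)$. If $h,h'$ lie in the same $\delta$-cell, then $\|\Omega_h-\Omega_{h'}\|\le m^{-2}\|h-h'\|_\infty\le\delta/M$. For $h\in E$, there are constants $c_{h,h'}>0$ such that
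$$\frac{p_E(x)}{p_h(x)}\,e^{\delta|x|^2/(2M)}=\int_Ec_{h,h'}\exp\Big(\frac12x^T\big(\Omega_h-\Omega_{h'}+\tfrac\delta MI\big)x\Big)\rho(dh').$$
Each integrand is log-convex, and so is the integral by H\"older's inequality. Thus
\begin{equation}\label{eq:ratio}
p_h/p_E\in\Lc(-\delta I/M)\qquad(h\in E),
\end{equation}
and likewise for $E'$. Now let
$$F=\frac{p_fp_g}{p_\rho},\qquad F^*=\frac{p_fp_g}{\max(p_E,p_{E'})}=\min\Big(p_g\frac{p_f}{p_E},\;p_f\frac{p_g}{p_{E'}}\Big).$$
Then $F\le F^*\le2F$. Since $p_f,p_g\in\Lc(I/M)$, \eqref{eq:ratio} gives $F^*\in\Lc((1-\delta)I/M)$. So \eqref{eq:BL} yields the first part of \eqref{eq:two}. If $E=E'$, then $F=p_f\cdot(p_g/p_E)\in\Lc((1-\delta)\Omega_f)$, because $I/M\preceq\Omega_f$. This yields the upper bound in \eqref{eq:one}.

\emph{Lower bounds.} We use the Cram\'er--Rao argument. With $S_h=\Omega_f+\Omega_g-\Omega_h$,
$$\xi(x):=-\nabla\log F(x)=\int S_hx\,\rho_x(dh).$$
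As $F$ has Gaussian decay and $\xi$ has linear growth, integration by parts gives $\int(u^Tx)(v^T\xi)\,d\nu=u^Tv$ for any $v$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:CR}
(u^Tv)^2\le V\int(u^Tx)^2d\nu,\qquad V:=\frac1{\int F}\iint\big((S_hv)^Tx\big)^2F\frac{p_h}{p_\rho}\,dx\,\rho(dh).
\end{equation}
For $h\in E$, we have $\|S_h\|\le(1+\delta)/m$ and $Fp_h/p_\rho\le F^*p_h/p_E$. The last function is in $\Lc((1-2\delta)I/M)$. By \eqref{eq:BL}, the integral in $x$ is at most
$$\frac{M(1+\delta)^2}{(1-2\delta)m^2}|v|^2\int F^*\frac{p_h}{p_E}\,dx .$$
Integrating over $h\in E$ turns the last integral into $\int F^*\le2\int F$. The same holds for $E'$. Since $\delta\le1/4$, we get $V\le13Mm^{-2}|v|^2$, and the choice $v=u$ completes \eqref{eq:two}.

If $E=E'$, take $v=\Sigma_fu$. Then $S_hv=u+(\Omega_g-\Omega_h)\Sigma_fu$, so $|S_hv|_f\le(1+\delta)|u|_f$. Also $Fp_h/p_E\in\Lc((1-2\delta)\Omega_f)$. Hence $V\le(1+\delta)^2(1-2\delta)^{-1}|u|_f^2$, and \eqref{eq:CR} gives the lower bound in \eqref{eq:one}.
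\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bayes}]
For a finite measure $\rho$, define
$$Q_\rho(df,dg,dx)=\frac{p_f(x)p_g(x)}{p_\rho(x)}\,\rho(df)\rho(dg)\,dx,\qquad \Delta=w_f-w_g,$$
and write $Q_\rho[\cdot]$ for integration. Given $x$, the densities $f$ and $g$ are independent with law $\rho_x$. Given $(f,g)$, the law of $x$ is proportional to $p_fp_g/p_\rho$. A variance is half the mean square difference of two independent copies, so
\begin{equation}\label{eq:rep}
\Bl(\rho)=\tfrac12Q_\rho[(\Delta^Tx)^2],\qquad \tfrac m2Q_\rho[|\Delta|^2]\le\In(\rho)\le\tfrac M2Q_\rho[|\Delta|^2].
\end{equation}
We use two more facts. First, $\Bl$ and $\In$ are infima of linear functionals of $\rho$, so they are homogeneous and superadditive. Second, restricting $\rho$ to a set $U$ decreases $p_\rho$, so
\begin{equation}\label{eq:mono}
Q_\rho\le Q_{\rho|_U}\quad\text{on }U\times U\times\R^{O_N}.
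\end{equation}
Cells of measure zero are omitted from all sums.

\emph{The factor $K$.} Let $\rho_{ij}$ be the restriction of $\rho$ to $E_i\cup E_j$. Then $\sum_{i,j}\rho_{ij}$ is a multiple of $\rho$, with factor at most $2J$. On $E_i\times E_j$, apply \eqref{eq:mono} and then \eqref{eq:two} with $u=\Delta$. For any Borel $\phi(f,g)\ge0$, this gives
\begin{align}
Q_\rho[\phi\,(\Delta^Tx)^2]&\le3M\sum_{i,j}Q_{\rho_{ij}}[\phi\,|\Delta|^2],\label{eq:sum}\\
Q_\rho[|\Delta|^2]&\le\frac{13M}{m^2}\sum_{i,j}Q_{\rho_{ij}}[(\Delta^Tx)^2].\notag
\end{align}
By \eqref{eq:rep} and superadditivity, $\Bl(\rho)\le6J(M/m)\In(\rho)$ and $\In(\rho)\le26J(M/m)^2\Bl(\rho)$.

\emph{A finer partition.} Choose $\delta\in(0,1/4]$ with
$$\frac{(1+\delta)^4}{(1-\delta)^2(1-2\delta)}\le1+\varepsilon.$$
Let $t_0=\delta m^2/(4M)$, and let $h_1,\dots,h_{J'}$ be a $t_0$-net of $\F$ for the uniform norm on $[-1,1]$. Set
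$$\eta=\frac{\delta t_0}{2J'},\qquad \D=\{(f,g):\|f-g\|_\infty>2\eta\}.$$
On $\D$, one of $f,g$ is at distance more than $\eta$ from $\check f(x)$. So for every finite measure $\rho'$,
\begin{equation}\label{eq:far}
Q_{\rho'}[\ind_\D]\le2\int q\,d\rho'.
\end{equation}
We now use balls of random radius, as in \cite{CKR}. For $t\in[t_0,2t_0]$, assign $f$ to the first $i$ with $\|f-h_i\|_\infty\le t$. This partitions $\F$ into $\delta$-cells. Let $\rho_i^t$ be the restrictions of $\rho$ to them. The pair $f,g$ is separated only if $t$ lies between $\|f-h_i\|_\infty$ and $\|g-h_i\|_\infty$ for some $i$. For $(f,g)\notin\D$ and $t$ uniform, this has probability at most $2\eta J'/t_0=\delta$. With \eqref{eq:mono}, every Borel $\psi(f,g,x)\ge0$ thus satisfies
\begin{equation}\label{eq:near}
Q_\rho[\psi\ind_{\D^c}]\le\frac1{1-\delta}\sup_t\sum_iQ_{\rho_i^t}[\psi].
\end{equation}
Note also that $|u|_f^2\le(1+\delta)|u|_h^2$ when $\|f-h\|_\infty\le\delta m$. This applies inside a $\delta$-cell, and to pairs outside $\D$.

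\emph{Sharp bound on $\Bl$.} In each cell, use \eqref{eq:one}, and compare all the norms $|\cdot|_f$ with a fixed one of them. This gives
$$\Bl(\rho_i^t)\le\frac1{2(1-\delta)}Q_{\rho_i^t}[|\Delta|_f^2]\le\frac{(1+\delta)^2}{1-\delta}\In(\rho_i^t).$$
By \eqref{eq:near} and superadditivity, $\frac12Q_\rho[(\Delta^Tx)^2\ind_{\D^c}]\le(1+\varepsilon)\In(\rho)$. By \eqref{eq:sum}, \eqref{eq:far} and $|\Delta|^2\le4M/m$,
$$\tfrac12Q_\rho[(\Delta^Tx)^2\ind_\D]\le24J\frac{M^2}m\int q\,d\rho\le KM\int q\,d\rho .$$

\emph{Sharp bound on $\In$.} Fix $x$. Let $\langle\cdot\rangle$ denote the expectation over independent $f,g,h$ with law $\rho_x$, and let $\bar w=\langle w_f\rangle$. With $\beta=4M^2/m$, any $u$ with $|u|^2\le4M/m$ satisfies
$$|u|_f^2\le\beta,\qquad |u|_f^2\le(1+\delta)|u|_h^2+\beta\ind_\D(f,h).$$
Moreover $\langle|\bar w-w_f|_h^2\rangle=\frac12\langle|\Delta|_h^2\rangle$. Passing from $|\cdot|_f$ to $|\cdot|_h$ and back, we get
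\begin{align*}
\langle|\bar w-w_f|_f^2\rangle&\le\tfrac12(1+\delta)\langle|\Delta|_h^2\rangle+\beta\langle\ind_\D\rangle\\
&\le\tfrac12(1+\delta)^2\langle|\Delta|_f^2\ind_{\D^c}(f,g)\rangle+3\beta\langle\ind_\D\rangle .
\end{align*}
Integrate against $p_\rho(x)dx$. The left side becomes at least $\In(\rho)$. By \eqref{eq:far}, the last term becomes at most $KM\int q\,d\rho$. By \eqref{eq:near}, the lower bound in \eqref{eq:one} and superadditivity, the remaining term becomes at most
$$\frac{(1+\delta)^4}{(1-\delta)(1-2\delta)}\Bl(\rho)\le(1+\varepsilon)\Bl(\rho).$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:four}]
Keep the previous notation. Let $k=\lceil\log(4J)\rceil\ge2$ and $\zeta=\Delta^Tx/|\Delta|$, with $\zeta=0$ if $\Delta=0$. By \eqref{eq:mono} and \eqref{eq:two},
$$Q_\rho[\zeta^{2k}]\le2\Big(\frac43kM\Big)^k\sum_{i,j}\rho_{ij}(\F)\le4J\Big(\frac43kM\Big)^k\le(4kM)^k .$$
Since $Q_\rho$ is a probability, $Q_\rho[\zeta^4]^{1/2}\le4kM$. By \eqref{eq:w} and the triangle inequality through $\hat f_N(x)$, we have $Q_\rho[|\Delta|^4]\le16\kappa^4\int e\,d\rho$. The Cauchy--Schwarz inequality gives
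$$\Bl(\rho)=\tfrac12Q_\rho[\zeta^2|\Delta|^2]\le8kM\kappa^2\Big(\int e\,d\rho\Big)^{1/2}.$$

It remains to bound $J$ by the usual grid argument. Let $\theta=m^2/(4M)$, $\ell=\lceil16M^2/m^2\rceil$ and $t_i=-1+2i/\ell$ for $0\le i\le\ell$. Group the functions of $\FL$ according to the integers $\lfloor2f(t_i)/\theta\rfloor$. Each group has diameter at most $\theta/2+2M/\ell\le\theta$. The first integer takes at most $\ell$ values, and consecutive ones differ by at most $1$. So $J\le\ell3^\ell$. As $16\le\ell\le17M^2/m^2$, we obtain $k\le1.43\,\ell\le25M^2/m^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bias}]
As in \cite{EL}, we use the precision operator $\K(1/f)$. Since $\K_B(1/f)\succeq I/M$, we have $|z_f|\le M$. The vector $v_f$ equals $a$ on $B$, and $\K(f)v_f$ vanishes outside $B$. So $a-v_f$ is supported by $G\setminus B$, and $v_f^TX$ is independent of $X_{G\setminus B}$. This identifies $\tilde Z$. The first inequality follows, because $\bar Z$ is the orthogonal projection of $\tilde Z$ on the span of $X_{O_N}$.

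If $P$ is a polynomial of degree less than $1/m_N$, then $\K_{GB}(P)z_f$ vanishes outside $G_N$. Hence $|(v_f)_{G\setminus G_N}|\le M\|1/f-P\|_\infty$. By Jackson's theorem \cite[Chapter 4]{Che}, an $L$-Lipschitz function on $[-1,1]$ is uniformly within $\pi L/(2n)$ of a polynomial of degree less than $n$. We apply this to $1/f$, with $L=M/m^2$.
\end{proof}

In the last two proofs, $G=\Z^d$, $(e_i)$ is the canonical basis of $l^2(G)$, and constants depend only on $(d,B,m,M)$. Let $\mu$ be the law of $d^{-1}\sum_{i=1}^d\cos\omega_i$, for independent uniform angles $\omega_i$. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. By Fourier transform, $|h(A)e_i|=\|h\|_\mu$ for every vertex $i$. In particular, for finite $U$,
\begin{equation}\label{eq:frob}
\|\K_U(h)\|_F^2\le\|\K_{GU}(h)\|_F^2=\sharp U\,\|h\|_\mu^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:up}]
\emph{Decay of the kernels.} Put $c_h(u)=h(A)_{u0}$ and $\tau_R(h)^2=\sum_{|u|_\infty>R}c_h(u)^2$. We claim that
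\begin{equation}\label{eq:tail}
\tau_R(f)+\tau_R(1/f)\le CR^{-d/2}\qquad(f\in\mathcal A,\ R\ge1).
\end{equation}
For $k\ge1$, the kernel of $A^k$ is the law of the simple random walk at time $k$. Its maximum is at most $Ck^{-d/2}$. By Hoeffding's inequality, its mass outside $[-R,R]^d$ is at most $2de^{-R^2/(2k)}$. The product of these bounds is at most $CR^{-d}$. Since $\sum_{k\ge1}|f_k|\le M$, the bound on $\tau_R(f)$ follows.

Next write $1/f=M^{-1}\sum_{j\ge0}h^j$, with $h=1-f/M$. Let $U=h(A)$, and let $U_R$ be the convolution by $c_h$ restricted to $[-R,R]^d$. We have $\|U\|\le1-m/M$ and $\|U-U_R\|\le\sum_{k>R}|f_k|/M\le1/R$. So for $R\ge R_0=2M/m$, both operators have norm at most $\alpha=1-m/(2M)$. They commute, and $(U_{R/j})^je_0$ is supported by $[-R,R]^d$. Hence, if $j\ge1$ and $R/j\ge R_0$,
$$\tau_R(h^j)\le\big|U^je_0-(U_{R/j})^je_0\big|\le j\alpha^{j-1}\tau_{R/j}(h)\le Cj^{1+d/2}\alpha^jR^{-d/2}.$$
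If $R/j<R_0$, the same final bound follows from $\tau_R(h^j)\le\alpha^j$. Summing over $j$ proves \eqref{eq:tail}.

Take $N$ so large that $B\subset[-N/2,N/2]^d$. Lemma~\ref{l:bias} and \eqref{eq:tail} give the first assertion. They also give $|a-v_f-w_f|\le CN^{-d/2}$, where $w_f$ is extended by zero, since $\K(f)\succeq mI$. By \eqref{eq:frob} and the formula for $v_f$, we have $|v_f-v_g|\le C\|f-g\|_\mu$. Therefore
\begin{equation}\label{eq:L2}
|w_f-w_g|\le C\|f-g\|_\mu+CN^{-d/2}\qquad(f,g\in\mathcal A).
\end{equation}

\emph{Approximation.} Let $s=\lceil\frac d2\log_2N\rceil$. Cut $[-1,1]$ at the points $\pm(1-2^{-j})$, $0\le j\le s$. Let $\mathcal V$ be the space of functions that are polynomials of degree less than $s$ on each piece. Its dimension is $2s(s+1)$. Any $f\in\mathcal A$ is bounded by $2M$ on the unit disk. The half-length of each inner piece is one third of the distance from its center to the unit circle. By Cauchy's estimates, the Taylor polynomial at the center has error at most $3M3^{-s}$ on that piece. On the two extreme pieces, a constant has error at most $M2^{-s}$. So $f$ is uniformly within $3MN^{-d/2}$ of $\mathcal V$.

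\emph{Estimation.} Let $\Lambda\subset O_N$ be a cube with $\ell=\lfloor N/2\rfloor$ vertices per side. Let $\hat S$ be the Frobenius projection of $Y_\Lambda Y_\Lambda^T$ on $\{\K_\Lambda(h):h\in\mathcal V\}$. For symmetric $S$, $\operatorname{Var}(Y_\Lambda^TSY_\Lambda)\le2M^2\|S\|_F^2$. Adding the squared bias and the variance,
$$\E_f\|\hat S-\K_\Lambda(f)\|_F^2\le9M^2+2M^2\dim\mathcal V\le C\log^2N .$$
Take a finite subset of $\mathcal A$ that is an $N^{-d/2}$-net for the uniform norm. Let $\hat f$ minimize $\|\K_\Lambda(\cdot)-\hat S\|_F$ over this net. By \eqref{eq:frob},
$$\|\K_\Lambda(\hat f-f)\|_F\le2\|\hat S-\K_\Lambda(f)\|_F+1.$$
Finally, for any $h$,
$$\|\K_\Lambda(h)\|_F^2=\sum_uc_h(u)^2\prod_{i=1}^d(\ell-|u_i|)_+\ge(\ell/2)^d\big(\|h\|_\mu^2-\tau_{\ell/2}(h)^2\big).$$
With $h=\hat f-f$ and \eqref{eq:tail}, this gives $\E_f\|\hat f-f\|_\mu^2\le CN^{-d}\log^2N$. We conclude by \eqref{eq:L2}.
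\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:low}]
\emph{A large space of perturbations.} We use almost geometric exponents, in the spirit of Newman \cite{New}. For an integer $s\ge1$, let $k_1<\dots<k_{s^2}$ be the integers $2^l(s+i)$ with $0\le i,l<s$. Then $k_j\le s2^s$ and $k_{j+1}/k_j\ge1+1/(2s)\ge e^{1/(3s)}$. Let $\mathcal W$ be the span of the monomials $t^{k_j}$. For a power series, put $\|h\|_*=\sum_k(1+k)|h_k|$. This norm is submultiplicative. We claim that, for some $C_1>0$,
\begin{equation}\label{eq:muntz}
\|h\|_*\le e^{C_1s}\|h\|_\mu\qquad(h\in\mathcal W).
\end{equation}

Let $\|\cdot\|_0$ be the norm of $L^2((0,1),dt/t)$, in which the monomials have Gram matrix $(1/(k_i+k_j))_{i,j}$. By Cauchy's determinant formula (see \cite[Section 4.2]{BE}), the distance from $t^{k_j}$ to the span of the others is
$$\frac1{\sqrt{2k_j}}\prod_{i\ne j}\frac{|k_i-k_j|}{k_i+k_j}\ge\frac1{\sqrt{2k_j}}\prod_{l\ge1}\tanh^2\Big(\frac l{6s}\Big)\ge e^{-Cs}.$$
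The last step uses $\sum_{l\ge1}\log\coth(l/(6s))\le6s\int_0^\infty\log\coth t\,dt$, and this integral is finite. So each coefficient of $h\in\mathcal W$ is at most $e^{Cs}\|h\|_0$ in absolute value. Thus $\|h\|_*\le L\|h\|_0$, with $L=e^{C's}\ge1$.

Since $h(t)^2/t\le\|h\|_*^2$ on $(0,1)$, the choice $\tau=1/(4L^2)$ gives $\int_\tau^{1-\tau}h^2\,dt/t\ge\frac12\|h\|_0^2$. The density of $\cos\omega_i$ is at least $1/\pi$ on $(-1,1)$. Comparing with a mean of $d$ uniform variables, the density of $\mu$ is at least $c(1-t)^{d-1}$ on $(0,1)$. On $[\tau,1-\tau]$, this is at least $c\tau^d/t$. So $\|h\|_\mu^2\ge\frac c2\tau^d\|h\|_0^2$, which proves \eqref{eq:muntz}.

\emph{The hypotheses.} Take $s=\lfloor\log N/(4C_1)\rfloor$. The space $\{h\in\mathcal W:\K_B(h)=0\}$ has dimension $D\ge s^2-(\sharp B)^2$. Let $\psi_1,\dots,\psi_D$ be a basis of it, orthonormal in $L^2(\mu)$. For $\sigma\in\{-1,1\}^D$, put
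$$h_\sigma=\lambda\sum_i\sigma_i\psi_i,\qquad f_\sigma=\frac{m+M}{2(1+h_\sigma)},\qquad \lambda=\frac m{4M\sqrt{\sharp O_N}} .$$
By \eqref{eq:muntz}, $\|h_\sigma\|_*\le N^{1/4}\lambda s\to0$. So $\|f_\sigma-(m+M)/2\|_*\to0$ uniformly in $\sigma$, and $f_\sigma\in\mathcal A$ for large $N$.

Since $\K_B(h_\sigma)=0$, Lemma~\ref{l:bias} gives $\tilde Z=-(h_\sigma(A)e_b)^TX$ under $f_\sigma$. The vectors $\psi_i(A)e_b$ are orthonormal. Put $\hat\theta_i=-w_{\hat f(Y)}^T\psi_i(A)e_b$. The variable $\tilde Z-\bar Z$ is centered and independent of $(X_{O_N},Y)$. So, by Bessel's inequality,
\begin{align*}
\E_{f_\sigma}\big[(\tilde Z-\bar Z)^2\big]+\In(f_\sigma,\hat f)&=\E_{f_\sigma}\big[(w_{\hat f(Y)}^TX_{O_N}-\tilde Z)^2\big]\\
&\ge m\sum_{i=1}^D\E_{f_\sigma}\big[(\hat\theta_i-\lambda\sigma_i)^2\big].
\end{align*}

We end with Assouad's argument \cite[Chapter 2]{Tsy}. Let $f=f_\sigma$ and $g=f_{\sigma'}$, where $\sigma,\sigma'$ differ only in coordinate $i$. Then $\|f-g\|_\mu\le2M\|h_\sigma-h_{\sigma'}\|_\mu=4M\lambda$. By \eqref{eq:frob}, the sum of the two Kullback divergences between $p_f$ and $p_g$ is
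$$\tfrac12\operatorname{Tr}\big[(\Sigma_f-\Sigma_g)(\Sigma_g^{-1}-\Sigma_f^{-1})\big]\le\frac{\|\Sigma_f-\Sigma_g\|_F^2}{2m^2}\le\frac12 .$$
Pinsker's inequality gives $\int\min(p_f,p_g)\ge1/2$. As $(t-\lambda)^2+(t+\lambda)^2\ge2\lambda^2$, the mean of the $i$th term over $\sigma$ and $\sigma'$ is at least $\lambda^2/2$. Averaging over all $\sigma$, the supremum in the lemma is at least $mD\lambda^2/2\ge cN^{-d}\log^2N$.
\end{proof}

\end{document}
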